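# Trading Representation Dimension for Samples in Meta-Learning on Finite Input Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner passes a representation to a new task, which then fits a linear head from a few samples. We ask what the dimension of the representation is worth when it has to serve every input distribution. The setting is noiseless regression on $d$ inputs and the zero input. Representations may be nonlinear and random.

With dimension $R\le d$ and $t$ samples, the worst case is governed by $\tau=1+R\min\{R,t\}/d$. Any representation can be reduced to dimension $R$ so that least squares, using at most $t$ samples, has at most four times the error that the original has on a binomial number of samples with mean of order $\tau-1$. This exchange is nearly optimal. For every nonincreasing curve $\psi(k)$ that decays no faster than $k^{-1/2}$, we construct one task family whose optimal error is $\psi(\tau)$ up to a factor $O(\log^{3/2}d)$, whenever $\min\{R,t\}$ is at most a small constant times $d$. The lower bound covers every head in the span of the training features. For these families, dimension substitutes for samples all the way to $R=d$.

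When inputs far outnumber dimensions, samples may be unable to replace dimension at all. Some families are learned from a constant number of samples in dimension $D$, but cannot be approximated in dimension $D^{1-\delta}$.

## 1 Introduction

Meta-learning uses related tasks to reduce the data needed by a new one [Baxter, 2000]. A common approach freezes a representation and trains a linear head on it. Much of the theory takes the representation dimension $R$ to be smaller than the number $t$ of new samples [Kong et al., 2020, Du et al., 2020, Tripuraneni et al., 2020].

[Anonymous, 2021] questions this choice. For Gaussian inputs and approximately low rank Gaussian tasks, it compares eigenvalue truncation with a weighted representation of full dimension, and gives conditions under which the latter is as good. [Sun et al., 2021] optimizes the weights asymptotically, and [Njaradi et al., 2026] studies the best representation size in a high-dimensional model of pretraining and linear probing.

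Gaussian tasks that are independent of the inputs can show only a limited benefit of dimension. A random projection to $R=2t+1$ already comes within a factor of two of the full weighted representation (Remark 2.4). Similarly, for a fixed input distribution, anything that a kernel method learns from $t$ samples can be approximated by a random representation of dimension $t$ [Kamath et al., 2020]. That argument needs the input distribution, and its authors note that it gives no corresponding distribution-independent statement. Yet a new task usually brings its own input distribution, as in the MNIST experiment of [Anonymous, 2021].

Classical distribution-independent lower bounds show that small representations cannot *express* certain tasks [Ben-David et al., 2002, Alon et al., 2016]. Recent results of this kind concern triplet embeddings [Arvanitakis et al., 2026] and tasks learnable by SGD [arXiv:2612.26136]. Expressiveness does not settle the role of overparameterization. We therefore ask: once a representation is large enough to approximate every task, can further dimensions save samples, and how many?

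**Contributions:**

For noiseless regression on $d$ inputs, we determine the worst-case exchange rate between dimension and samples, up to logarithmic factors, for heads in the span of the training features. We give a reduction that applies to every representation and keeps the least squares head. It divides the dimension by a factor $K$ at the price of a factor $O(K)$ in samples, as long as the problem stays overparametrized. We then construct task families for which this price has to be paid. One of them needs only polylogarithmically many samples at $R=d$, but about $d/R$ samples for $\sqrt d\ll R\ll d$. Finally, we show that the count of inputs is essential: with many more inputs than dimensions, a polynomial reduction of dimension can make learning impossible.

Section 2 defines the model and the reduction. Subsection 3.1 bounds the error after reduction, Subsection 3.2 gives the nearly matching lower bound, and Subsection 3.3 treats large input sets. The results are theoretical, and complete proofs are in the supplement.

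## 2 Problem formulation

We study the meta-test phase. The representation may depend on the family of possible tasks. It is chosen before the new task and its input distribution are revealed.

**Definition 2.1** ***Task and representation.*** *The inputs are $1,\dots,d$ and a zero input $0$. A task is a vector $\beta\in\mathbb R^d$ and gives input $x$ the label $\beta(x)$. A representation of dimension $R$ is a possibly random matrix $B\in\mathbb R^{d\times R}$ with rows $\phi(x)^\top$. We set $\beta(0)=0$ and $\phi(0)=0$.*

This is the linear model $y=\boldsymbol x^\top\beta$ with $\boldsymbol x\in\{0,e_1,\dots,e_d\}$. Every feature map on $d$ inputs, however nonlinear, is such a matrix.

**Definition 2.2** ***Heads and generalization error.*** *The meta-test data are $t$ labeled inputs drawn i.i.d. from a distribution $\mu$ on $\{0,\dots,d\}$, independently of $B$. A span head is any rule that returns $\alpha\in\mathrm{span}\{\phi(x_1),\dots,\phi(x_t)\}$. Its generalization error is*

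$$\mathcal L(\alpha)=\mathbf E_{x\sim\mu}\big(\phi(x)^\top\alpha-\beta(x)\big)^2 .$$

*The least squares head is $\hat\alpha=(XB)^\dagger y$, where $X$ is the data matrix. Its worst-case expected error is*

$$\mathcal E(B,\beta,t)=\sup_\mu\ \mathbf E\,\mathcal L(\hat\alpha),$$

*with the expectation over the data and $B$. For $t=0$ we put $\hat\alpha=0$, so $\mathcal E(B,\beta,0)=\|\beta\|_\infty^2$.*

Span heads include least squares, ridge regression, and gradient descent from zero on any loss of the training predictions. They do not include $\ell_1$-regularized heads.

**Definition 2.3** ***Optimal error and effective sample size.*** *For a task family $\mathcal F$, let*

$$\mathrm{Opt}_{\rm LS}(\mathcal F;R,t)=\inf_{B}\ \min_{0\le t'\le t}\ \sup_{\beta\in\mathcal F}\mathcal E(B,\beta,t'),$$

*where $B$ has dimension $R$. Let $\mathrm{Opt}_{\rm span}(\mathcal F;R,t)$ be the infimum of $\sup_{\beta\in\mathcal F,\mu}\mathbf E\mathcal L(\alpha)$ over the same representations and all span heads. The effective sample size is*

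$$\tau=1+\frac{R\min\{R,t\}}{d}.$$

The minimum over $t'$ lets least squares discard samples to avoid the double descent peak. Clearly $\mathrm{Opt}_{\rm span}\le\mathrm{Opt}_{\rm LS}$.

**Remark 2.4** *Suppose instead that the error is averaged over $\beta\sim\mathcal N(0,\Sigma)$, independent of the inputs. Let $G$ be a standard Gaussian $d\times R$ matrix with $R\ge t+2$. Then least squares on $\Sigma^{1/2}G$ has at most $1+t/(R-t-1)$ times the error of least squares on $\Sigma^{1/2}$. This is a standard inverse Wishart calculation, as in [Halko et al., 2011], and is recalled in Appendix E.*

Our reduction is the following.

> **Algorithm 1** Dimension reduction
>
> **Input:** Representation $\phi$, integers $n,r$, small $\lambda>0$, large $\gamma$.
>
> 1. Draw $u_1,\dots,u_n$ independently and uniformly from $\{1,\dots,d\}$. Let $m_x$ be the number of draws equal to $x$. Call $U=\{x:m_x>0\}$ the landmarks.
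> 2. Put $\phi'(x)=(\phi(x),\sqrt{\lambda/m_x}\,e_x)$ for $x\in U$, and $\phi'(x)=(\phi(x),0)$ otherwise.
> 3. Let $\phi_1(x)\in\mathbb R^n$ be the orthogonal projection of $\phi'(x)$ onto $\mathrm{span}\{\phi'(u):u\in U\}$, in orthonormal coordinates padded with zeros.
> 4. Put $\phi_2(x)=0$ for $x\in U\cup\{0\}$. Otherwise put $\phi_2(x)=\gamma g_x$, with independent $g_x\sim\mathcal N(0,I_r)$.
>
> **return** the matrix $\tilde B$ with rows $(\phi_1(x),\phi_2(x))$.

The results can be summarized as follows.

1. (Theorem 3.1) After reduction, the error is **upper** bounded in terms of the original error at about $\tau$ samples.
2. (Theorem 3.3) For some families, the error of every span head is **lower** bounded in the same terms, up to logarithmic factors.
3. (Theorem 3.5) For some families on much larger input sets, no number of samples compensates for a polynomial reduction.

## 3 Main theorems

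### 3.1 Reduced overparametrized case ($t<R\le d$)

**Theorem 3.1** *Let $B$ be a representation of any dimension. Let $n\ge1$, $r\ge t+2$, $R=n+r\le d$ and $\delta>0$. For suitable $\lambda$ and $\gamma$, the output of Algorithm 1 satisfies, for every task $\beta$,*

$$\mathcal E(\tilde B,\beta,t)\le\Big(e^{n/(d-t-1)}+\frac{t}{r-t-1}\Big)\,\mathbf E\,\mathcal E(B,\beta,N)+\delta\|\beta\|_\infty^2,$$

*where $N\sim\mathrm{Bin}(n,(t+1)/d)$.*

When $1\ll t\ll r\ll R\ll d$, the prefactor is $1+o(1)$ and $N$ has mean $(1+o(1))tR/d$. In this range, keeping a fraction $R/d$ of the dimensions is asymptotically no worse than keeping that fraction of the samples. The theorem makes no assumption on spectra or norms, and $\beta$ need not lie in the range of $B$.

**Corollary 3.2** *Let $1\le R\le d$ and $t\ge1$. There is a binomial variable $N$ with $(\tau-1)/16\le\mathbf EN\le\tau-1$ such that, for every bounded family $\mathcal F$ and every representation $B$,*

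$$\mathrm{Opt}_{\rm LS}(\mathcal F;R,t)\le4\sup_{\beta\in\mathcal F}\mathbf E\,\mathcal E(B,\beta,N).\tag{3.1}$$

*In particular, suppose $\mathcal E(B,\beta,m)\le\psi(m+1)$ for all $m\ge0$ and $\beta\in\mathcal F$, where $\psi(k)$ is nonincreasing and $k\psi(k)$ is nondecreasing on $[1,\infty)$. Then $\mathrm{Opt}_{\rm LS}(\mathcal F;R,t)\le72\,\psi(\tau)$.*

We sketch the argument, which is given in Appendix A. The Gaussian coordinates fit all training inputs outside $U$ at almost no cost in norm. The other coordinates therefore learn only from training inputs that happen to be landmarks, and inner products with landmarks survive the projection. A leave-one-out argument, in the style of [Haussler et al., 1994], compares these inputs with a smaller i.i.d. sample.

Step 3 is the Nyström projection [Williams and Seeger, 2001]. Its statistical analyses, such as [Rudi et al., 2015], take landmarks from the data, whereas ours are fixed before the input distribution is known. The use of extra coordinates to absorb residuals comes from the study of benign overfitting [Bartlett et al., 2020].

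### 3.2 Nearly matching lower bound ($1\le R\le d$)

**Theorem 3.3** *There are absolute constants $c,C>0$ with the following property. Let $\psi:[1,\infty)\to(0,1]$ be nonincreasing, with $\sqrt k\,\psi(k)$ nondecreasing. For every $d$ there is a finite family $\mathcal F\subset[-1,1]^d$ such that*

$$c\,\psi(\tau)\ \le\ \mathrm{Opt}_{\rm span}(\mathcal F;R,t)\ \le\ \mathrm{Opt}_{\rm LS}(\mathcal F;R,t)\ \le\ C(\log d)^{3/2}\,\psi(\tau)$$

*for all $1\le R\le d$ and $t\ge1$ with $\min\{R,t\}\le cd$.*

The family is the same for all $R$ and $t$, while the representation may depend on them. Take $\psi(k)=k^{-1/2}$, a sufficiently small constant target error, and large $d$. The theorem gives the following sample sizes for the best representation and span head.

| Dimension | Samples needed |
|---|---|
| $R=d$ | $O(\log^3d)$ |
| $R=d^{1-a}$, $0<a<1/2$ | between $\Omega(d^a)$ and $O(d^a\log^3d)$ |
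| $R\le\sqrt d$ | no number suffices |

In the middle row the dimension is large enough to approximate every task, since the error is small given enough samples. It also exceeds the required sample size by a polynomial factor. Even so, further dimensions keep saving samples.

The proof uses the following bound.

**Lemma 3.4** *([Warren, 1968]) Consider $I$ real polynomials of degree at most $\Delta$ in $v\le I$ variables. At points where none vanishes, they take at most $(4e\Delta I/v)^v$ sign patterns.*

Each task consists of random signs on a random block of inputs. We use about $kd^2/s^2$ blocks of size $s$, so a pair of inputs shares about $k$ blocks. A representation has $dR$ parameters, and a span head adds only $\min\{R,t\}$ for each task. If $s$ is much larger than $\min\{R,t\}$, the representation itself must store the signs, which requires $dR\gtrsim kd^2/s$. Counting with Lemma 3.4 follows the approach of [Alon et al., 1985, Alon et al., 2016]. Here the head is charged for its training inputs rather than its coordinates, which lets the bound reach $R\approx d$.

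For the upper bound, we show that rapidly increasing weights make least squares reproduce an online residual correction rule. That rule can use an indefinite similarity between inputs, an idea related to [Balcan and Blum, 2006]. We take the off-diagonal part of a weighted second moment of the tasks, and bound the residuals as in [Cesa-Bianchi et al., 1996]. Corollary 3.2 then handles smaller $R$. Details are in Appendices B and C.

### 3.3 More inputs than dimensions

Suppose least squares learns a family from a constant number of samples in dimension $D$, with $D$ much smaller than the number of inputs. One might expect dimension $R$ to suffice, given more samples, once $R^2\gg D$. This is false.

**Theorem 3.5** *For every $\epsilon,\delta\in(0,1)$ there is an integer $t$ such that the following holds for infinitely many $D$. There is a family $\mathcal F$ of $\{0,1\}$-valued tasks, on at most $D^{\log_2D}$ inputs, with*

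$$\mathrm{Opt}_{\rm LS}(\mathcal F;D,t)\le\epsilon,$$

*while every representation of dimension $R\le D^{1-\delta}$ satisfies*

$$\sup_{\beta\in\mathcal F,\ \mu}\ \mathbf E_B\inf_{\alpha\in\mathbb R^R}\mathcal L(\alpha)\ge\frac1{16}.$$

This lower bound holds for every linear head and every sample size.

In the proof, inputs are polynomial curves over a finite field, and the representation evaluates them at a random point. A few inputs rarely collide, so each acts as if it had its own coordinate. Meanwhile all inputs in a task's block land on one line, so an input needs few coordinates to record its label for that task. Each input can then carry nearly $D$ independent labels. Appendix D gives the details.

## 4 Conclusion and discussion

When one representation must serve all distributions on $d$ inputs, reducing its dimension to $R$ leaves an effective sample size of order $1+R\min\{R,t\}/d$. For span heads this is the best general guarantee, up to logarithmic factors. Overparameterization can thus save a polynomial factor in samples even among representations that approximate every task.

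Several questions remain. Our hard families are built at random and use very unequal weights, and it would be useful to find the same behavior in natural families. We do not know whether the logarithmic gap in Theorem 3.3 can be closed, or what the exchange rate is for curves that decay faster than $k^{-1/2}$. Label noise and the cost of learning the representation from meta-training data are not treated here.

## References

[Alon et al., 1985] Alon, N., Frankl, P., and Rödl, V. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.

[Alon et al., 2016] Alon, N., Moran, S., and Yehudayoff, A. Sign rank versus VC dimension. *COLT*.

[Anonymous, 2021] Towards understanding the role of representation dimension in meta-learning. Submitted to *AISTATS*.

[Arvanitakis et al., 2026] Arvanitakis, D., Chatziafratis, V., and Luo, Y. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.

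[arXiv:2612.26136] Distribution-free learning by ordinary SGD can require superpolynomial dimension in fixed features. Preprint, 2026.

[Balcan and Blum, 2006] Balcan, M.-F. and Blum, A. On a theory of learning with similarity functions. *ICML*.

[Bartlett et al., 2020] Bartlett, P., Long, P., Lugosi, G., and Tsigler, A. Benign overfitting in linear regression. *PNAS*, 117.

[Baxter, 2000] Baxter, J. A model of inductive bias learning. *JAIR*, 12.

[Ben-David et al., 2002] Ben-David, S., Eiron, N., and Simon, H. U. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 3.

[Ben-Tal and Teboulle, 1990] Ben-Tal, A. and Teboulle, M. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139.

[Cesa-Bianchi et al., 1996] Cesa-Bianchi, N., Long, P., and Warmuth, M. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7.

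[Du et al., 2020] Du, S., Hu, W., Kakade, S., Lee, J., and Lei, Q. Few-shot learning via learning the representation, provably. arXiv:2002.09434.

[Halko et al., 2011] Halko, N., Martinsson, P.-G., and Tropp, J. Finding structure with randomness. *SIAM Review*, 53.

[Haussler et al., 1994] Haussler, D., Littlestone, N., and Warmuth, M. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115.

[Kamath et al., 2020] Kamath, P., Montasser, O., and Srebro, N. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*.

[Kong et al., 2020] Kong, W., Somani, R., Song, Z., Kakade, S., and Oh, S. Meta-learning for mixed linear regression. arXiv:2002.08936.

[Njaradi et al., 2026] Njaradi, V., Dominé, C., Swanson, R., Mondelli, M., and Saxe, A. Optimal representation size: High-dimensional analysis of pretraining and linear probing. arXiv:2605.20105.

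[Rudi et al., 2015] Rudi, A., Camoriano, R., and Rosasco, L. Less is more: Nyström computational regularization. *NeurIPS*.

[Sun et al., 2021] Sun, Y., Narang, A., Gulluk, H. I., Oymak, S., and Fazel, M. Towards sample-efficient overparameterized meta-learning. *NeurIPS*.

[Tripuraneni et al., 2020] Tripuraneni, N., Jin, C., and Jordan, M. Provable meta-learning of linear representations. arXiv:2002.11684.

[Warren, 1968] Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133.

[Williams and Seeger, 2001] Williams, C. and Seeger, M. Using the Nyström method to speed up kernel machines. *NeurIPS*.

# Supplementary material

We use the following consequence of exchangeability throughout. The expected error of least squares with $m$ samples equals the expected average of the $m+1$ leave-one-out squared errors on a list of $m+1$ i.i.d. inputs. We write $S$ for the set of nonzero inputs in this list. The set $S$ is independent of the representation, and zero inputs contribute no error.

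## A Proofs for Subsection 3.1

### Proof of Theorem 3.1

For $T\subset\{1,\dots,d\}$, let $f_T$ be the least squares predictor on the original representation $B$, trained on those draws $u_i$ that lie in $T$, with multiplicity.

**Step 1: one training set.** Fix $B$ and the landmark draws. Let $T$ be the set of nonzero meta-test training inputs, so $|T|\le t$. The rows of $\tilde B$ indexed by $T$ are almost surely independent. Indeed, the landmark rows are independent by Step 2 of the algorithm, and the other rows have independent Gaussian parts. Hence least squares on $\tilde B$ is the minimum norm interpolant on $T$.

Let $G$ have rows $g_v^\top$ for $v\in T\setminus U$, and let

$$e(\alpha_1)=\big(\beta(v)-\phi_1(v)^\top\alpha_1\big)_{v\in T\setminus U}.$$

The interpolant $(\alpha_1,\alpha_2)$ has $\alpha_2=G^\dagger e(\alpha_1)/\gamma$. Its first part minimizes

$$\|\alpha_1\|^2+\gamma^{-2}\|G^\dagger e(\alpha_1)\|^2\quad\text{subject to}\quad\phi_1(u)^\top\alpha_1=\beta(u)\ \text{ for }u\in T\cap U.$$

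Let $\alpha^*$ be the minimum norm solution of these constraints. It does not depend on the Gaussian vectors, and $\|\alpha_1\|^2=\|\alpha^*\|^2+\|\alpha_1-\alpha^*\|^2$. Comparing objective values gives

$$\gamma^2\|\alpha_1-\alpha^*\|^2+\|G^\dagger e(\alpha_1)\|^2\le\|G^\dagger e(\alpha^*)\|^2.\tag{A.1}$$

A standard Gaussian $m\times r$ matrix with $m\le r-2$ satisfies $\mathbf E(GG^\top)^{-1}=I/(r-m-1)$. So the right side of (A.1) has mean at most $\|e(\alpha^*)\|^2/(r-t-1)$.

At a nonzero input $x\notin T$, the prediction is

$$\phi_1(x)^\top\alpha_1+\mathbf 1\{x\notin U\}\,g_x^\top G^\dagger e(\alpha_1).$$

The vector $g_x$ is centered and independent of $(G,\alpha_1)$. By (A.1), $\alpha_1\to\alpha^*$ in mean square as $\gamma\to\infty$. The expected squared error at $x$ is therefore at most

$$\big(\phi_1(x)^\top\alpha^*-\beta(x)\big)^2+\mathbf 1\{x\notin U\}\frac{\|e(\alpha^*)\|^2}{r-t-1}+o(1).$$

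Next we identify $\alpha^*$. The projection preserves inner products with landmark rows, so $\alpha^*$ gives the same predictions as the minimum norm interpolant $(\theta,\zeta)$ of $T\cap U$ for $\phi'$. Here $\zeta$ is supported on $T\cap U$, and $\theta$ minimizes

$$\lambda\|\theta\|^2+\sum_{u\in T\cap U}m_u\big(\phi(u)^\top\theta-\beta(u)\big)^2.$$

Outside $T\cap U$ the prediction is $\phi(\cdot)^\top\theta$, which tends to $f_T$ as $\lambda\to0$. Choosing first $\lambda$ small and then $\gamma$ large, we bound the expected squared error at $x$ by

$$\big(f_T(x)-\beta(x)\big)^2+\frac{\mathbf 1\{x\notin U\}}{r-t-1}\sum_{v\in T}\big(f_T(v)-\beta(v)\big)^2+\delta\|\beta\|_\infty^2.\tag{A.2}$$

All predictors are linear in $\beta$, and there are finitely many choices of $T$, $x$ and the draws. Thus one choice of $\lambda,\gamma$, depending on the realization of $B$, works in all cases.

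**Step 2: leaving one out.** Fix a list of $t+1$ inputs and put

$$Z=\frac1{t+1}\sum_{v\in S}\big(f_S(v)-\beta(v)\big)^2.$$

A repeated input is interpolated when one copy is left out. It therefore suffices to sum (A.2) over $x\in S$, with $T=S\setminus\{x\}$, and divide by $t+1$. If $x\notin U$, then $f_T=f_S$. So the middle terms contribute at most $tZ/(r-t-1)$.

For the first term, record each draw $u_i$ if it lies in $T$, and record a star otherwise. Given $B$, this record determines $f_T$. A record with $j$ entries in $T$ has probability $d^{-n}(d-|S|+1)^{n-j}$. Its probability jointly with $\{x\notin U\}$ is $d^{-n}(d-|S|)^{n-j}$. The ratio is at most $e^{n/(d-t-1)}$. Therefore

$$\mathbf E\big(f_T(x)-\beta(x)\big)^2\le e^{n/(d-t-1)}\,\mathbf E\big(f_S(x)-\beta(x)\big)^2,$$

and the first terms contribute at most $e^{n/(d-t-1)}\mathbf EZ$.

**Step 3: a smaller i.i.d. sample.** Enlarge $S$ to a set $S'$ of exactly $t+1$ nonzero inputs. The number $N$ of landmark draws in $S'$ is $\mathrm{Bin}(n,(t+1)/d)$. Replace the draws in $S'\setminus S$ by the zero input.

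Given $N$, the resulting $N$ inputs are i.i.d. from the distribution with mass $1/(t+1)$ at each point of $S$ and the remaining mass at $0$. Least squares on them gives $f_S$, whose generalization error under this distribution is $Z$. Hence $\mathbf EZ\le\mathbf E\,\mathcal E(B,\beta,N)$ for every list. ∎

### Proof of Corollary 3.2

If $\tau\le8$, take $N$ Bernoulli with mean $(\tau-1)/16<1/2$. The zero representation has error $\mathcal E(B,\beta,0)\le2\,\mathbf E\,\mathcal E(B,\beta,N)$.

Otherwise $m=\min\{R,t\}\ge8$. Apply Theorem 3.1 with $t'=\lfloor m/8\rfloor$ samples, $r=2t'+1$ and $n=R-r\ge R/2$. Since $n\le d-t'-1$, the prefactor is at most $e+1<4$. The mean $n(t'+1)/d$ lies between $Rm/(16d)$ and $Rm/d$. Letting $\delta\to0$ proves (3.1).

A binomial variable satisfies $\mathbf E(N+1)^{-1}\le\min\{1,1/\mathbf EN\}$. Since $\tau\le1+16\,\mathbf EN$, we get

$$\mathbf E(N+1)^{-1}\le17/\tau.\tag{A.3}$$

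The last claim follows from $\psi(N+1)\le\psi(\tau)\big(1+\tau/(N+1)\big)$. ∎

## B Two lemmas

### Least squares with increasing weights

**Lemma B.1** *Let $\Phi\in\mathbb R^{d\times D}$ and $B_\rho=\Phi\,\mathrm{diag}(\rho,\rho^2,\dots,\rho^D)$, with $\rho>0$.*

*(a) Suppose the last nonzero entry of each row $x$ equals $1$ and lies in column $\pi(x)$. Consider a list of inputs for which $\pi$ is injective on $S$. Let $H=(\Phi(x,\pi(v)))_{x,v\in S}$, which is unit lower triangular in the order of $\pi$, and let $z=H^{-1}\beta_S$. As $\rho\to\infty$, the sum of the leave-one-out squared errors of least squares on $B_\rho$ is at most $\|z\|^2+o(1)$. The remainder depends on the list only through $S$.*

*(b) Suppose the entries of $\Phi$ lie in $\{0,1/g,1\}$ for a positive integer $g$, and $\|\beta\|_\infty\le1$. Then every least squares prediction from $t\ge1$ samples has magnitude at most $t^{3/2}\,t!\,g^t$, for every $\rho$.*

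*Proof.* We recall a classical identity; compare [Ben-Tal and Teboulle, 1990]. Let $F$ have full row rank $m$, and let $W=\mathrm{diag}(\rho^{2j})$. For a vector $a$, let $F^{(i)}$ be $F$ with row $i$ replaced by $a^\top$. Cramer's rule and the Cauchy–Binet formula give

$$a^\top WF^\top(FWF^\top)^{-1}e_i=\frac{\det(F^{(i)}WF^\top)}{\det(FWF^\top)}=\sum_Jp_J\frac{\det F^{(i)}_J}{\det F_J}=\sum_Jp_J\,a_J^\top F_J^{-1}e_i.\tag{B.1}$$

Here $J$ runs over sets of $m$ columns with $\det F_J\ne0$. The weights $p_J$ sum to one and are proportional to $(\det F_J)^2\prod_{j\in J}\rho^{2j}$.

(a) The rows indexed by $S$ are independent, so repeated inputs contribute no error. For a nonrepeated input $x\in S$, let $F$ consist of the rows of $\Phi$ in $T=S\setminus\{x\}$. If $\det F_J\neq0$, each $v\in T$ can be matched to a distinct column of $J$ that is at most $\pi(v)$. Hence $J=\pi(T)$ uniquely maximizes $\sum_{j\in J}j$, and $p_{\pi(T)}\to1$.

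The limiting predictor is thus the interpolant supported on the columns $\pi(T)$. By forward substitution, its coefficient in column $\pi(v)$ equals $z_v$ whenever $\pi(v)<\pi(x)$. Its prediction at $x$ is

$$\sum_{v\in S:\ \pi(v)<\pi(x)}H(x,v)z_v=\beta(x)-z_x.$$

(b) Least squares is the minimum norm interpolant of the projection $\bar y$ of $y$ onto the column space of the training matrix, and $\|\bar y\|_\infty\le\sqrt t$. Apply (B.1) to a maximal independent set of training rows, with $a$ the test row. Each $|\det F_J^{(i)}|$ is at most $t!$, and each nonzero $|\det F_J|$ is at least $g^{-t}$. Summing over at most $t$ rows gives the bound. ∎

### Counting span heads

**Lemma B.2** *Let $c_0=10^{-3}$. Let $Q_1,\dots,Q_M$ be subsets of $\{1,\dots,d\}$ of size $s$, and let $\xi_\ell(x)$, for $x\in Q_\ell$, be independent uniform signs. With probability at least $1-e^{-Ms/16}$, the following holds.*

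*Take any matrix $B$ with $R\le c_0Ms/d$ columns. For each $\ell$, take any $\alpha_\ell$ in the span of at most $c_0s$ rows indexed by $Q_\ell$. Then at least $Ms/4$ pairs $(\ell,x)$ with $x\in Q_\ell$ satisfy $\xi_\ell(x)\,\phi(x)^\top\alpha_\ell\le0$.*

*Proof.* Put $I=Ms$. We may take $R=\lfloor c_0I/d\rfloor$ and use $b=\lfloor c_0s\rfloor$ rows in each block. If either number is zero, all predictions vanish and the claim is immediate.

The rows can be selected in $\binom sb^M\le(e/c_0)^{c_0I}$ ways. For each selection, the $I$ predictions are cubic polynomials in the $dR$ entries of $B$ and the $Mb$ coefficients. Add one common variable to all predictions. A small value of this variable removes zeros and preserves the other signs.

There are at most $3c_0I$ variables, so Lemma 3.4 allows at most $(4e/c_0)^{3c_0I}$ sign patterns for each selection. The total is at most $(4e/c_0)^{4c_0I}\le e^{I/16}$. By Hoeffding's inequality, a fixed pattern agrees with more than $3I/4$ of the random signs with probability at most $e^{-I/8}$. A union bound finishes the proof. ∎

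## C Proof of Theorem 3.3

The statement is empty for $d<1/c$, so we may assume $d$ is large.

**Step 1: the tasks.** For each pair $(s,k)$ of powers of two in $[1,d]$, draw $\lceil kd^2/s^2\rceil$ independent uniform blocks of size $s$. Index all blocks by $\ell$, and write $k_\ell$ for the value of $k$ attached to $Q_\ell$. There are at most $d^4$ blocks.

For inputs $x\ne v$, the sum $\sum_{\ell:\,x,v\in Q_\ell}1/k_\ell$ has independent terms in $[0,1]$. Each pair $(s,k)$ contributes at most $2$ to its mean. Use $e^y\le1+2y$ on $[0,1]$, Markov's inequality, and a union bound over pairs of inputs. This lets us fix blocks with

$$\sum_{\ell:\,x,v\in Q_\ell}\frac1{k_\ell}\le\sigma^2:=4(1+\log_2d)^2+2\ln d\qquad\text{for all }x\ne v.\tag{C.1}$$

Let $\xi_\ell\in\mathbb R^d$ have independent uniform signs on $Q_\ell$ and zeros elsewhere. The family $\mathcal F$ consists of the tasks $\beta_\ell=\sqrt{\psi(k_\ell)}\,\xi_\ell$.

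Let $A$ be the matrix $\sum_\ell k_\ell^{-1/2}\xi_\ell\xi_\ell^\top$ with its diagonal set to zero. Define $A_{-\ell}$ in the same way, omitting block $\ell$.

**Step 2: the similarity on small sets.** Put $\Lambda=1+4\sigma\sqrt{14\ln d}=O(\log^{3/2}d)$. We claim that, with probability at least $1-2d^{-2}$,

$$z^\top A_{-\ell}z\ge-\Lambda\sqrt m\,\|z\|^2\tag{C.2}$$

for all $\ell$, all $m\ge1$, and all $z$ with at most $m$ nonzero entries.

Fix a unit vector $z$ and a block $Q$ with signs $\xi$. Put $W=(\xi^\top z)^2-\sum_{x\in Q}z_x^2$. Let $a$ be the largest value of $|z_x|$ on $Q$. Let $b^2$ be the sum of squares of the other coordinates on $Q$, and let $Y$ be their signed sum. Then

$$W=2a\varepsilon Y+(Y^2-b^2),$$

where $\varepsilon$ is a uniform sign independent of $Y$. For $\theta\ge0$,

$$\mathbf Ee^{-4\theta a\varepsilon Y}\le e^{8\theta^2a^2b^2},\qquad \mathbf Ee^{-2\theta(Y^2-b^2)}\le e^{6\theta^2b^4}.$$

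The first bound is the usual one for sums of signs. The second uses $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $\mathbf EY^4\le3b^4$. By Cauchy–Schwarz,

$$\mathbf Ee^{-\theta W}\le e^{4\theta^2b^2(a^2+b^2)}\le\exp\Big(4\theta^2\sum_{x,v\in Q,\ x\ne v}z_x^2z_v^2\Big).$$

The last inequality holds because $\sum_{v\in Q\setminus\{x\}}z_v^2\ge b^2$ for every $x\in Q$.

Multiplying over blocks and using (C.1), we get $\mathbf E\exp(-\theta z^\top A_{-\ell}z)\le e^{4\theta^2\sigma^2}$. Hence

$$\mathbf P\big(z^\top A_{-\ell}z<-4\sigma\sqrt{14m\ln d}\,\big)\le d^{-14m}.$$

The $m$-sparse unit vectors have a $d^{-6}$-net of size at most $d^{8m}$. Since $\|A_{-\ell}\|\le d^5$, passing to the net changes the quadratic form by at most $1$. The total failure probability is at most $\sum_{m\ge1}d^4d^{8m}d^{-14m}\le2d^{-2}$. This proves the claim.

Each group $(s,k)$ has $Ms\ge d$. We can therefore fix signs that satisfy both (C.2) and the conclusion of Lemma B.2 for every group.

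**Step 3: the lower bound.** Let $m=\min\{R,t\}\le cd$. Choose powers of two

$$s\in[m/c_0,\ 2m/c_0),\qquad k\in[2\tau/c_0^2,\ 4\tau/c_0^2).$$

Since $\tau\le2m$, both are at most $d$ when $c\le c_0^2/8$. In this group,

$$m\le c_0s,\qquad R\le c_0kd/s\le c_0Ms/d.$$

Give task $\beta_\ell$ the uniform input distribution on $Q_\ell$. The output of any span head is a combination of at most $m$ rows indexed by $Q_\ell$. A prediction that is zero or has the wrong sign has squared error at least $\psi(k)$.

By Lemma B.2, for every realization of the representation, the data and the heads, the error averaged over this group is at least $\psi(k)/4$. Taking expectations, some task has expected error at least

$$\frac{\psi(k)}4\ge\frac14\sqrt{\frac\tau k}\,\psi(\tau)\ge\frac{c_0}8\,\psi(\tau).$$

**Step 4: the upper bound in full dimension.** Put $h=\lceil20\tau\rceil$ and $\eta=1/(3\Lambda\sqrt h)$. Let $\Phi$ be the identity plus $\eta$ times the strictly lower triangular part of $A$. We apply Lemma B.1(a) with $\pi(x)=x$.

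First take labels $y=(\xi_\ell)_S$, with $|S|\le h$. Write $k=k_\ell$ and $z=H^{-1}y$, extended by zero outside $S$. By (C.2),

$$2z^\top y=2\|z\|^2+\eta z^\top Az\ge\big(2-\eta\Lambda\sqrt h-\eta\big)\|z\|^2+\frac\eta{\sqrt k}(z^\top y)^2\ge\|z\|^2+\frac\eta{\sqrt k}(z^\top y)^2.$$

Maximizing over the value of $z^\top y$ gives $\|z\|^2\le\sqrt k/\eta$. Dropping the last term gives $\|z\|\le2\|y\|$. After rescaling to the task $\beta_\ell$,

$$\|z\|^2\le\psi(k)\min\{3\Lambda\sqrt{kh},\,4h\}\le4\Lambda h\,\psi(h).$$

The last step uses the monotonicity of $\sqrt k\,\psi(k)$ when $k\le h$, and that of $\psi$ when $k>h$.

We also need a crude bound for larger sets. Taking $z=e_x\pm e_v$ in (C.2) shows that $|A(x,v)|\le\sqrt2\Lambda+1$. So all entries of $\Phi$ have magnitude at most one. By forward substitution, the $i$-th entry of $H^{-1}\beta_S$ has magnitude at most $2^{i-1}\|\beta\|_\infty$. Moreover $\|\beta\|_\infty^2\le\psi(1)\le\sqrt h\,\psi(h)$.

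As $\rho\to\infty$, uniformly over $\beta\in\mathcal F$ and sample sizes $j\ge0$, we obtain

$$\mathcal E(B_\rho,\beta,j)\le\frac{4\Lambda h\,\psi(h)}{j+1}+\mathbf 1\{j\ge h\}\,4^j\sqrt h\,\psi(h)+o(1).$$

**Step 5: reducing the dimension.** Let $N$ be as in Corollary 3.2. Then

$$\mathbf E\big[4^N\mathbf 1\{N\ge h\}\big]\le2^{-h}\,\mathbf E8^N\le2^{-h}e^{7\tau}\le e^{-h/3}.$$

Apply (3.1) and (A.3), and let $\rho\to\infty$. Since $\tau\le h\le21\tau$,

$$\mathrm{Opt}_{\rm LS}(\mathcal F;R,t)\le4\Big(\frac{68\Lambda h}\tau+\sqrt h\,e^{-h/3}\Big)\psi(h)\le C(\log d)^{3/2}\psi(\tau).\qquad∎$$

## D Proof of Theorem 3.5

**Step 1: constants.** Put $u=\lceil2/\delta\rceil$ and $K=\lceil8/\epsilon\rceil$. Choose a positive integer $g$ with $2u^2e^{2K}/g^2\le\epsilon/4$. Set

$$\eta=1/g,\qquad t=Kg,\qquad C_1=(1+t^{3/2}\,t!\,g^t)^2,\qquad C_2=\lceil4(t+1)^2C_1/\epsilon\rceil.$$

For a large integer $a$, choose a prime $q\in[C_2a,2C_2a]$. Let $D=q^a$, and identify $\mathbb F_q^a$ with $\{1,\dots,D\}$ in any order.

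**Step 2: the tasks.** We first find a set $\mathcal W\subset\mathbb F_q^a$ of pairwise nonparallel nonzero vectors, with at most $u$ in any two-dimensional subspace, such that

$$|\mathcal W|\ge D^{1-1/u}/(4q^2).\tag{D.1}$$

There are $P\in[D/q,D]$ directions in $\mathbb F_q^a$. At most $P^2q^{u-1}$ sets of $u+1$ directions lie in a common two-dimensional subspace. Keep each direction independently with probability $p=(2D)^{-1/u}/q$, and delete one direction from each such set that survives. The expected number left is at least $pP-P^2q^{u-1}p^{u+1}\ge pP/2$, which gives (D.1).

The inputs are the maps $x:\mathbb F_q\to\mathbb F_q^a$ whose coordinates are polynomials of degree less than $a$. There are $d=D^a\le D^{\log_2D}$ of them. The zero input of Definition 2.1 is an additional symbol.

For each $w\in\mathcal W$, partition these maps into blocks

$$Q=x_0+\{fw:\ f\text{ a scalar polynomial of degree less than }a\}.$$

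Each block has size $s=D$, and each input lies in $|\mathcal W|$ blocks. Thus $Ms/d=|\mathcal W|$.

Fix signs satisfying Lemma B.2, and write $\xi(x,w)$ for the sign of $x$ in its block of direction $w$. The task of a block $Q$ with direction $w$ is the indicator of

$$Q^+=\{x\in Q:\xi(x,w)=1\}.$$

**Step 3: the lower bound.** Since $q^2=D^{2/a}$, (D.1) gives $D^{1-\delta}+1\le c_0|\mathcal W|\le c_0s$ for large $a$.

Take a representation of dimension $R\le D^{1-\delta}$ and append a constant coordinate. On a block, any function $\phi(x)^\top\alpha-1/2$ is realized by a head in the span of at most $R+1$ augmented rows of that block. To see this, project the head onto the span of all the block's rows.

By Lemma B.2, for any choice of heads, $\xi(x,w)(\phi(x)^\top\alpha-1/2)\le0$ on at least a quarter of the pairs of a block and one of its inputs. Each such pair has squared error at least $1/4$. Give each task the uniform distribution on its block. Averaging over blocks and over the representation gives the bound $1/16$.

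**Step 4: the representation.** Draw $j$ uniformly from $\mathbb F_q$. For an input $x$ and a column $v\in\mathbb F_q^a$, put

$$\Phi(x,v)=\begin{cases}1&\text{if }v=x(j),\\ \eta&\text{if }v<x(j)\text{ and }x(j)-v\text{ is parallel to some }w'\in\mathcal W\text{ with }\xi(x,w')=1,\\0&\text{otherwise.}\end{cases}$$

We use $B_\rho$ from Lemma B.1, with $\pi(x)=x(j)$.

Fix a block $Q$ through $x_0$ with direction $w$, and a list of $t+1$ inputs. Call $j$ good if both of the following hold:

- the values $x(j)$, $x\in S$, are distinct;
- no $x\in S\setminus Q$ has $x(j)$ on the line $x_0(j)+\mathbb F_qw$.

Each violation requires a fixed nonzero polynomial of degree less than $a$ to vanish at $j$. For the second condition, consider $x-x_0$ modulo $w$. So $j$ is bad with probability at most $(t+1)^2a/q$. By Lemma B.1(b), bad values contribute at most $C_1(t+1)^2a/q\le\epsilon/4$ to the expected error.

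Suppose $j$ is good, and let $H$ and $z$ be as in Lemma B.1(a). Define $z^0$ to equal $(1-\eta)^{i-1}$ at the $i$-th element of $S\cap Q^+$ in the order of $\pi$, and zero elsewhere. We compare $Hz^0$ with $\beta_S$ in three cases.

1. If $x\in Q^+$, then $H(x,v)=\eta$ for every earlier $v\in S\cap Q^+$. Summing the geometric series gives $(Hz^0)_x=1$.
2. If $x\in Q\setminus Q^+$, then $\xi(x,w)=-1$. So $H(x,v)=0$ for all $v\in S\cap Q^+$, and $(Hz^0)_x=0$.
3. If $x\notin Q$, the vectors $x(j)-v(j)$, for $v\in S\cap Q^+$, are pairwise nonparallel. They lie in the span of $w$ and $x(j)-x_0(j)$. At most $u$ of the corresponding entries $H(x,v)$ are nonzero, so $0\le(Hz^0)_x\le u\eta$.

Thus $\|H(z-z^0)\|_\infty\le u\eta$. The off-diagonal entries of $H$ lie in $[0,\eta]$, so forward substitution gives

$$\|z-z^0\|_\infty\le u\eta(1+\eta)^t\le u\eta e^K.$$

Also $\|z^0\|^2\le1/\eta$. Therefore

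$$\frac{\|z\|^2}{t+1}\le\frac2K+2u^2\eta^2e^{2K}\le\frac\epsilon2.$$

There are finitely many choices of $j$, $S$ and $Q$. Taking $\rho$ large makes the remainder in Lemma B.1(a) at most $\epsilon/4$ in all cases. The total expected error is at most $\epsilon$. ∎

## E The calculation in Remark 2.4

Write $\beta=\Sigma^{1/2}\omega$ with $\omega$ standard Gaussian. Condition on the training inputs and the test input $\boldsymbol x$, and put $a=\Sigma^{1/2}\boldsymbol x$. Let the columns of $V$ be an orthonormal basis of the row space of $X\Sigma^{1/2}$, of dimension $m\le t$, and put $a_\perp=(I-VV^\top)a$.

With representation $\Sigma^{1/2}$, the prediction error is $-a_\perp^\top\omega$, whose mean square is $\|a_\perp\|^2$. With $\Sigma^{1/2}G$, it is

$$a_\perp^\top G(V^\top G)^\dagger V^\top\omega-a_\perp^\top\omega.$$

The variables $a_\perp^\top G$, $V^\top G$, $V^\top\omega$ and $a_\perp^\top\omega$ are independent. By the inverse Wishart formula, the mean square is $\|a_\perp\|^2\big(1+m/(R-m-1)\big)$. ∎
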